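\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ac}{\mathrm{Acc}}
\DeclareMathOperator*{\Argmax}{Argmax}

\title{When One Swap Suffices: A Short Consistency Proof\\ for Multi-Expert Learning to Defer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PiCCE is a surrogate loss for multi-expert Learning to Defer (L2D) that rewards the true label and only the highest-scoring correct expert.
Liu, Cao, Feng, An and Ong proved that, under an information advantage condition, its minimizers recover the Bayes decision and the accuracy of the best expert.
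We give a short, self-contained proof of this theorem that treats the cross-entropy and one-vs-all versions together.
Swapping the best expert with the expert directly above it lowers the risk, so the best expert is ranked first.
Freezing the selection of experts then leaves an ordinary log loss, whose minimizer is given by Gibbs' inequality.
The proof needs no further assumption, and it covers tied and infinite scores.
\end{abstract}

\section{Introduction}

A Learning to Defer (\textbf{L2D}) system may either classify an input or pass it to an expert \cite{madras}.
Since its error is discontinuous in the model's scores, it is trained with a surrogate loss, and one asks that the surrogate be \emph{consistent}: its minimizers should make Bayes optimal decisions.
For the cross-entropy (CE) and one-vs-all (OvA) surrogates \cite{mozannar,verma22} and their multi-expert extensions \cite{verma23}, the conditional risk is a log loss with fixed weights, and consistency can be read off from these weights.

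\citet{liu} showed that these extensions underfit as experts are added, and proposed PiCCE (Pick the Confident and Correct Expert) as a remedy.
The weights in its risk depend on how the model ranks the experts, so the risk is in general non-convex.
The main theorem of \cite[Section~5.2]{liu} states that PiCCE is nevertheless consistent when the best expert has an information advantage over the others.
The only proof we know of is the original one.
It treats CE and OvA separately and uses three preparatory lemmas, summation by parts, a perturbation argument for ties, and a KKT analysis under order constraints.

We replace all of these by two comparisons, each made on individual samples and each valid for both losses.
Our contributions are:
\begin{itemize}
\item In Section~\ref{sec:min}, we write both versions of PiCCE as a minimum of ordinary log losses.
\item In Section~\ref{sec:classifier}, we deduce that any minimizer outputs, up to a common factor, the class probabilities and the probability that each expert is selected.
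\item In Section~\ref{sec:system}, we show by one swap of \emph{adjacent} experts that the best expert is ranked first. The full theorem follows at once.
\end{itemize}
Appendix~\ref{app} contains the complete proofs. The only result they quote is Gibbs' inequality.

\section{Preliminaries}
This section fixes the setting of \cite{liu} and then reviews the earlier arguments that we build on.

\subsection{Problem Formulation and the PiCCE Loss}

\paragraph{Data and Notation:}
Let $Y\in[K]$ be the label and $M_1,\dots,M_J\in[K]$ the predictions of $J$ experts.
We fix an arbitrary input $\bm x$ and condition every probability and expectation on $X=\bm x$.
Write $\eta_y=\Pr(Y=y)$ and $\ac_j=\Pr(M_j=Y)$, and call expert $j$ \emph{correct} if $M_j=Y$.
For $S\subseteq[J]$, let $C_S$ be the event that some expert in $S$ is correct.
Put $V=\Pr(C_{[J]})$ and $\widetilde V=V/(1+V)$.
The set of all maximizing indices is denoted by $\Argmax$.

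\paragraph{Problem Setup:}
There are $K+J$ actions: action $y\in[K]$ predicts $y$, and action $K+j$ defers to expert $j$.
Their probabilities of giving the right answer form the vector
\[
\bm q=(\eta_1,\dots,\eta_K,\ac_1,\dots,\ac_J),
\]
so the Bayes decision $f^*(\bm x)$ is an element of $\Argmax_i q_i$.
A model with scores $\bm\theta\in\mathbb R^{K+J}$ takes an action $\varphi(\bm\theta)\in\Argmax_i\theta_i$.

\paragraph{The Surrogate:}
On each sample, PiCCE \emph{selects} an expert $\widehat j$ with the largest score $\theta_{K+j}$ among the correct experts, and incurs the loss
\begin{equation}\label{eq:picce}
\phi(\bm\theta,Y)+\phi(\bm\theta,K+\widehat j).
\end{equation}
If no expert is correct, none is selected and the second term is dropped.
The risk is the expectation of \eqref{eq:picce}.
The two base losses $\phi$ are defined through a vector of \emph{outputs} $\bm p=\psi(\bm\theta)$:
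\begin{align*}
\text{CE:}\quad&\bm p=\mathrm{softmax}(\bm\theta),&\phi(\bm\theta,i)&=-\log p_i;\\
\text{OvA:}\quad&p_i=s(\theta_i)=\frac1{1+e^{-\theta_i}},&\phi(\bm\theta,i)&=
\begin{cases}
-\log p_i-\sum_{k\in[K+J]\setminus\{i\}}\log(1-p_k),&i\le K,\\
-\log p_i+\log(1-p_i),&i>K.
\end{cases}
\end{align*}
In both cases $p_i\ge p_k$ if and only if $\theta_i\ge\theta_k$.
We write $u_j=p_{K+j}$ for the output of expert $j$.

\subsection{Existing Analyses and Related Ideas}

\citet[Appendices B and C]{liu} first expand the risk along a permutation that sorts the experts, and solve for the class outputs.
They then swap the best expert with the \emph{top-ranked} one.
This can alter the weight of every expert in between, and the change is controlled by summation by parts.
Further arguments exclude ties and compute the top output.
The idea of a swap is theirs.
We swap with the \emph{next higher} expert instead, as in the adjacent interchange argument of scheduling theory \cite{smith}, so that the change in risk is a single term.

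Minimizing a loss over a set of candidate labels is a familiar device in partial-label learning \cite{cabannes,lv}.
Freezing an optimal assignment and re-optimizing is the reasoning behind the centroid condition in quantization \cite{lloyd}.
Closest to our Lemma~\ref{lem:freeze}, \citet[Section~3.2]{montreuil} observe in a study of training dynamics that the CE version of PiCCE has a score-dependent target, proportional to the class and selection probabilities.
The lemma is the corresponding statement at a minimizer, for both losses and every way of breaking ties.

\section{PiCCE as a Minimum of Log Losses}\label{sec:min}

Let $\mathcal P$ be the probability simplex in $\mathbb R^{K+J}$ for CE, and the cube $[0,1]^{K+J}$ for OvA.
For $\bm p\in\mathcal P$ and a target set $T\subseteq[K+J]$, define $L(\bm p,T)\in[0,\infty]$ by
\begin{equation}\label{eq:L}
L(\bm p,T)=
\begin{cases}
-\sum_{i\in T}\log p_i&\text{(CE)},\\
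-\sum_{i\in T}\log p_i-\sum_{i\notin T}\log(1-p_i)&\text{(OvA)}.
\end{cases}
\end{equation}
The \emph{admissible} targets of a sample are the sets $\{Y,K+j\}$ with $j$ correct, or just $\{Y\}$ if no expert is correct.
Substituting $\phi$ shows that \eqref{eq:picce} equals $L(\bm p,T)$ for the admissible target given by the selection.

This target minimizes $L(\bm p,\cdot)$ among the admissible ones, however ties are broken.
Indeed, if two correct experts have outputs $a\ge b$, their targets give the same terms in \eqref{eq:L}, except for
\begin{equation}\label{eq:compare}
-\log a\le-\log b\quad\text{(CE)},\qquad
-\log a-\log(1-b)\le-\log b-\log(1-a)\quad\text{(OvA)}.
\end{equation}
The risk of PiCCE is therefore
\begin{equation}\label{eq:risk}
R(\bm p)=\mathbb E\Big[\min_{T\text{ admissible}}L(\bm p,T)\Big].
\end{equation}

The expectation is a finite sum over outcomes of positive probability, so $R:\mathcal P\to[0,\infty]$ is continuous.
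It is finite on $\psi(\mathbb R^{K+J})$, a dense subset of the compact set $\mathcal P$.
Hence $R$ attains a finite minimum on $\mathcal P$, and whenever $\bm\theta^*$ minimizes the risk over scores, $\psi(\bm\theta^*)$ minimizes $R$ on $\mathcal P$.
It thus suffices to study minimizers $\bm p^*\in\mathcal P$.
Those on the boundary correspond to infinite scores, which the proofs in \cite{liu} also allow.

\section{Consistency Guarantee}\label{sec:consistency}

Section~\ref{sec:classifier} describes the minimizers without any assumption on the experts, and Section~\ref{sec:system} identifies the expert they rank first.
Throughout, we set
\[
Z=1+V\quad\text{for CE},\qquad Z=1\quad\text{for OvA}.
\]

\subsection{Consistency of the Classifier}\label{sec:classifier}

By \eqref{eq:risk}, a minimizer of the risk also minimizes the log loss for its own targets. This determines its outputs.

\begin{lemma}[Outputs Are Selection Probabilities]\label{lem:freeze}
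Let $\bm p^*$ minimize $R$ on $\mathcal P$, and select experts according to $\bm p^*$, with any rule for breaking ties.
Then for all $y\in[K]$ and $j\in[J]$,
\[
Zp^*_y=\eta_y,\qquad Zu^*_j=\Pr(\text{expert $j$ is selected}).
\]
\end{lemma}

The first identity is the consistency of the classifier.
The second shows that $Zu^*_j\le\ac_j$, with equality for an expert that is selected whenever it is correct.
It remains to see that the best expert is such an expert.

\subsection{Consistency of the L2D System}\label{sec:system}

We use Condition~1 of \cite{liu} without change.

\begin{condition}[Information Advantage]\label{cond}
There is a unique most accurate expert $j^*$, and
\[
\Pr(C_{S\cup\{j^*\}})>\Pr(C_{S\cup\{j\}})\qquad\text{for all $j\ne j^*$ and $S\subseteq[J]\setminus\{j,j^*\}$.}
\]
\end{condition}

Suppose that $j$ is ranked directly above $j^*$, and that $S$ consists of the experts above both.
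Swapping $j$ and $j^*$ then lowers the risk by a positive multiple of the gap in this inequality, which gives the next lemma.

\begin{lemma}[The Best Expert Ranks First]\label{lem:swap}
Under Condition~\ref{cond}, every minimizer $\bm p^*$ of $R$ on $\mathcal P$ satisfies $u^*_{j^*}=\max_j u^*_j$.
\end{lemma}

There is no need to exclude ties here, because Lemma~\ref{lem:freeze} lets us break them in favor of $j^*$.
Together, the two lemmas give the theorem of \citet{liu}.

\begin{theorem}[Consistency and Recovery of the Best Accuracy]\label{thm}
Assume Condition~\ref{cond}.
For CE or OvA, let $\bm\theta^*$ minimize the risk of PiCCE and let $\bm p^*=\psi(\bm\theta^*)$.
Then
\[
\Argmax_{j\in[J]}\theta^*_{K+j}=\{j^*\},\qquad
\Argmax_{i\in[K+J]}\theta^*_i=\Argmax_{i\in[K+J]}q_i.
\]
In particular, $\varphi(\bm\theta^*)$ is Bayes optimal, and $\varphi(\bm\theta^*)=f^*(\bm x)$ when both break ties in the same way. Moreover:
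\begin{itemize}
\item[(A).] For CE, $u^*_{j^*}=\ac_{j^*}/(1+V)=\ac_{j^*}(1-\widetilde V)$.
\item[(B).] For OvA, $u^*_{j^*}=s(\theta^*_{K+j^*})=\ac_{j^*}$.
\end{itemize}
The same conclusions hold for every minimizer $\bm p^*$ of $R$ on $\mathcal P$, with outputs in place of scores.
\end{theorem}

The statement printed in \cite{liu} differs in three details.
First, its part (A) has $\widetilde V$ in place of $1-\widetilde V$.
This is a misprint, since the proof there also arrives at $1-\widetilde V$.
For instance, one expert of accuracy $1/2$ has $u^*_1=1/3$, whereas the printed formula gives $1/6$.
Second, its part (B) writes the index $K+j^*$ as $j^*$.
Third, it leaves the common tie-breaking rule implicit; this matters only when several actions are Bayes optimal.

Finally, the swap cannot be replaced by a local optimality argument, as the following example shows.

\begin{example}[A Local Minimizer with the Wrong Ranking]
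Let two experts be correct independently with probabilities $0.9$ and $0.8$, so that Condition~\ref{cond} holds with $j^*=1$.
On the region $u_2>u_1$, they are selected with probabilities $0.18$ and $0.8$.
There $R$ is a log loss with fixed weights, minimized at $(\eta_1,\dots,\eta_K,0.18,0.8)/Z$.
This point lies in the region, so it is a local minimizer of $R$ that prefers the weaker expert.
This agrees with the lock-in effect described in \cite{montreuil}.
\end{example}

\section{Conclusion}

We have reproved the consistency theorem of \citet{liu} under its original hypothesis, with one argument for both base losses.
A single instance of the information advantage condition places the best expert first, and Gibbs' inequality then yields the class probabilities, the accuracy of that expert, and the Bayes decision.

\appendix
\section{Proofs of the Results in Section~\ref{sec:consistency}}\label{app}

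We use Gibbs' inequality \cite[Theorem~2.6.3]{cover}: for a probability vector $\bm r$, the function $\bm p\mapsto-\sum_i r_i\log p_i$ on the probability simplex has the unique minimizer $\bm p=\bm r$, with the convention $0\log0=0$.

\subsection{Proof of Lemma~\ref{lem:freeze}}
\begin{proof}
Let $T^*$ be the random target selected at $\bm p^*$, and put $Q(\bm p)=\mathbb E[L(\bm p,T^*)]$.
By \eqref{eq:risk}, every $\bm p\in\mathcal P$ satisfies
\[
Q(\bm p)\ge R(\bm p)\ge R(\bm p^*)=Q(\bm p^*),
\]
so $\bm p^*$ minimizes $Q$. With $w_i=\Pr(i\in T^*)$, we have
\[
Q(\bm p)=-\sum_i w_i\log p_i\quad\text{(CE)},\qquad
Q(\bm p)=-\sum_i\big[w_i\log p_i+(1-w_i)\log(1-p_i)\big]\quad\text{(OvA)},
\]
and $\sum_i w_i=\mathbb E|T^*|=1+V$.
Gibbs' inequality, applied to $\bm w/(1+V)$ for CE and to each pair $(w_i,1-w_i)$ for OvA, gives $\bm p^*=\bm w/Z$.
By definition, $w_y=\eta_y$ and $w_{K+j}=\Pr(\text{expert $j$ is selected})$.
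\end{proof}

\subsection{Proof of Lemma~\ref{lem:swap}}
\begin{proof}
Suppose that some experts have output greater than $b=u^*_{j^*}$.
Let $j$ be one of them with the smallest output $a$, and let $S$ be the rest of them.
Thus outputs in $S$ are at least $a$, and outputs outside $S\cup\{j\}$ are at most $b$.
Define
\[
G=C_{S\cup\{j^*\}}\setminus C_{S\cup\{j\}},\qquad B=C_{S\cup\{j\}}\setminus C_{S\cup\{j^*\}}.
\]
Among the experts in $S\cup\{j,j^*\}$, only $j^*$ is correct on $G$, and only $j$ is correct on $B$.
Condition~\ref{cond} gives $\Pr(G)>\Pr(B)$.

Let $\bm p'\in\mathcal P$ be $\bm p^*$ with the outputs of $j$ and $j^*$ swapped.
Since the swap only permutes the expert outputs, it affects the loss \eqref{eq:L} only through the selected output, that is, the largest output of a correct expert.
\begin{itemize}
\item On $G$, the selected output rises from $b$ to $a$.
\item On $B$, it falls from $a$ to $b$.
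\item Elsewhere the loss is unchanged. Either some expert in $S$ is correct, and the largest output is attained in $S$ before and after the swap, or $j$ and $j^*$ are both correct or both wrong.
\end{itemize}
On $G$, the loss at $\bm p^*$ contains the term $-\log b$, and for OvA also $-\log(1-a)$.
These terms are finite, because $\Pr(G)>0$ and $R(\bm p^*)<\infty$.
As $a>b$, the two sides of \eqref{eq:compare} therefore differ by some $\Delta\in(0,\infty)$, and
\[
R(\bm p')=R(\bm p^*)-\Delta\big(\Pr(G)-\Pr(B)\big)<R(\bm p^*).
\]
This contradicts the minimality of $\bm p^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
Let $\bm p^*$ minimize $R$ on $\mathcal P$; by Section~\ref{sec:min}, this includes $\bm p^*=\psi(\bm\theta^*)$.
Break ties in the selection in favor of $j^*$.
By Lemma~\ref{lem:swap}, $j^*$ is then selected exactly when it is correct.
Any other expert is selected only if it is correct.
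Lemma~\ref{lem:freeze} now gives
\[
Zp^*_y=\eta_y\quad(y\in[K]),\qquad Zu^*_{j^*}=\ac_{j^*},\qquad Zu^*_j\le\ac_j<\ac_{j^*}\quad(j\ne j^*).
\]
This proves (A), (B) and $\Argmax_j u^*_j=\{j^*\}$.
It also shows that $Z\bm p^*$ and $\bm q$ agree on $[K]\cup\{K+j^*\}$, and that neither attains its maximum elsewhere.
Hence $\Argmax_i p^*_i=\Argmax_i q_i$.
The statements about $\bm\theta^*$ follow because $\psi$ preserves the order of coordinates.
\end{proof}

\end{document}
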